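\documentclass[]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref,titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\bf}{\thesubsection}{1em}{}[.]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cS}{{\cal S}}
\newcommand{\Nt}{\overline{{\cal N}_{\rm tot}}}
\newcommand{\Ns}{\overline{{\cal N}_{\rm st}}}
\newcommand{\detp}{{\det}_+}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf\large Annealed complexity of a lattice elastic manifold above the Larkin mass:\\
the exact exponential rate at large $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $N$-component elastic manifold on a periodic lattice of $L^d$ sites, in a Gaussian
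random potential and a harmonic well of curvature $\mu$. Above the Larkin mass $\mu_c$ its annealed
complexity is known to vanish at $N=\infty$. We prove that it is positive at every finite $N$ and
determine its size. For fixed $\mu>\mu_c$, as $N$ and $L$ tend to infinity at arbitrary relative
speeds, the logarithm of the mean number of stationary points is $L^d e^{-N\cU(\mu)+o(N)}$. The same
holds for minima. The barrier $\cU$ is the mountain pass value of an explicit action built from two
scalar spectral determinants. The mean number of equilibria therefore tends to one for volumes
exponentially smaller than $e^{N\cU}$, and diverges for exponentially larger ones. When $\mu_c>0$ the
barrier vanishes as $(\mu-\mu_c)^{(6-d)/2}$ for $d\le5$, with an amplitude which we compute, and it
stays bounded away from zero for $d\ge6$.
\end{abstract}

\section{Introduction}

Matrix-valued random Schr\"odinger operators govern the stability of pinned elastic media, and their
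spectral determinants count the equilibria. For a manifold with many components this count has a sharp
transition \cite{FLD,BBM}. Below the Larkin mass the mean number of equilibria is exponentially large.
Above it lies the {\it simple phase}, where the growth rate, called the complexity, is zero.
Fyodorov, Le Doussal and Ossipov \cite{FLO} recently recovered this picture from a large $N$
calculation of the moments of the determinant. They also argued that another sharp feature of the limit
$N=\infty$, the edge of the spectrum, is destroyed at finite $N$ by an activated process, and they
computed its barrier. Here we ask the corresponding question for the simple phase: how small is its
complexity at finite $N$, and how large can a manifold be before its mean number of equilibria
exceeds one appreciably?

We work with the discrete model of \cite{FLO}. The manifold is a field ${\bf u}(x)\in\mathbb R^N$ on the
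torus $(\mathbb Z/L\mathbb Z)^d$, $d\ge1$, with energy
\be
{\sf H}[{\bf u}]=\frac12\sum_{x,y}A_{xy}\,{\bf u}(x)\cdot{\bf u}(y)+\sum_xV({\bf u}(x),x)
\quad,\quad A=\mu-t\Delta ,
\ee
where $\mu,t>0$ and $\Delta$ is the nearest neighbour Laplacian. The potential is centered Gaussian with
covariance $NB(|{\bf u}-{\bf u}'|^2/N)\,\delta_{xx'}$. As in \cite{BBM}, $B$ defines a covariance for every
$N$, is four times differentiable at $0$, and $B(0),B'(0),B''(0)\ne0$. With $J^2=4B''(0)$, the Hessian at a
fixed configuration is the block matrix
\be\label{model}
\cH=A+W\quad,\quad W(x)=J\,(H(x)+\xi(x)I)\quad,\quad
\overline{W_{ij}(x)W_{kl}(x)}=\frac{J^2}N(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}).
\ee
The $H(x)$ are GOE matrices with density $\propto e^{-\frac N4\tr H^2}$, the $\xi(x)$ are centered Gaussian
with variance $1/N$, and all are independent. The Kac--Rice formula gives the mean numbers of stationary
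points and of minima \cite{FLD,BBM},
\be\label{KR}
\Nt=\frac{\overline{|\det\cH|}}{(\det A)^N}\quad,\quad \Ns=\frac{\overline{\detp\cH}}{(\det A)^N},
\ee
where $\detp M=\det M$ if $M$ is positive definite and $\detp M=0$ otherwise. Let $G=(\mu-t\Delta)^{-1}$ on
$\mathbb Z^d$, and let $\int_k$ be the normalized integral over the Brillouin zone. The Larkin mass is
\be
\mu_c=\inf\{\mu>0:\ J^2I_2(\mu)<1\}\quad,\quad I_p(\mu)=\int_k\frac1{(\mu-t\Delta(k))^p}.
\ee
It is always positive for $d\le4$. For $d\ge5$ it is positive when $J^2I_2(0)>1$.

To state the results we define, for a finitely supported function $w\ge0$ on $\mathbb Z^d$, the action
\be\label{action}
\cA(w)=\frac3{2J^2}\sum_xw(x)^2+\frac12\log\det(1-3Gw)-\frac32\log\det(1-Gw),
\ee
with $\cA(w)=-\infty$ unless $A-3w>0$. The barrier is
\be\label{barrier}
\cU(\mu)=\inf_{w\ne0}\ \sup_{s>0}\ \cA(sw).
\ee

\medskip\noindent{\bf Theorem 1.} {\it Fix $d\ge1$ and $t,J>0$.

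(a) For every $N\ge1$ and $\mu>0$ one has $\liminf_{L\to\infty}L^{-d}\log\Ns>0$.

(b) For $\mu>\mu_c$ one has $0<\cU(\mu)<\infty$. If $N\to\infty$ and $L\to\infty$, with no relation
between them, then}
\be\label{main}
\log\Nt=L^de^{-N\cU(\mu)+o(N)}\quad,\quad \log\Ns=L^de^{-N\cU(\mu)+o(N)}.
\ee

The result $\Sigma_1=0$ of \cite{FLD,BBM,FLO} for the complexity $\Sigma_1$, the large $L$ limit of
$(NL^d)^{-1}\log\Nt$, can thus be improved to $\Sigma_1=e^{-N\cU+o(N)}$ and no further. This holds for both
the upper and the lower limit in $L$.

Formula \eqref{main} also gives a threshold in the volume. Let $N,L\to\infty$ with $N^{-1}\log L^d\to v$.
If $v<\cU$ then $\Nt\to1$. Since a minimum always exists, the equilibrium is then unique with probability
tending to one. If $v>\cU$ the mean number of minima grows doubly exponentially in $N$. This last statement
concerns the mean only. We do not prove that a typical sample has several equilibria as soon as $v>\cU$.

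\medskip\noindent{\bf Theorem 2.} {\it Suppose $\mu_c>0$ and let $\mu\downarrow\mu_c$. For $1\le d\le5$,
\be\label{critical}
\cU(\mu)=(1+o(1))\,\frac{s_d\,\kappa^{d/2}}{32\,I_3^2}\,\big[2I_3\,(\mu-\mu_c)\big]^{\frac{6-d}2}
\quad,\quad s_d=\inf_{f\in H^1(\mathbb R^d)}\frac{(\int f^2+|\nabla f|^2)^3}{(\int|f|^3)^2},
\ee
where $I_3$ and $\kappa=\frac12\sum_xx_1^2G_{0x}^2$ are taken at $\mu_c$. For $d\ge6$ one has
$\liminf\cU(\mu)>0$.}

\medskip
Let us compare with earlier work. The transition was found for $d=0$ in \cite{Fyo04}, and its finite $N$
rounding was described in \cite{FN}. The string with $N=1$ was treated in \cite{FLRT}. For general $d$,
Ben Arous, Bourgade and McKenna \cite{BBM} proved that $\log\Nt=o(N)$ in the simple phase at fixed $L$.
Xu and Zeng \cite{XZ} pointed out the difficulty of showing even that $\Nt\to1$.

Since \cite{FLO}, the density of states and the Lyapunov exponents of the continuum operator in $d=1$ have
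been obtained at finite $N$ \cite{FLD26,Fyo26,Gra26}, and the barrier of \cite{FLO} has been confirmed.
Spectral tails with an exponent $(6-d)/4$ are also familiar from instanton calculations for disordered
superconductors \cite{LS}. The barrier $\cU$ is a different quantity, because in \eqref{KR} the disorder is
weighted by the determinant and the scalar field $\xi$ takes part in the optimal fluctuation. Near $\mu_c$
and for $d\le5$, freezing $\xi$ would overestimate the barrier by a factor $8/3$ (Section \ref{sec:d1}).

For a fixed number of sites and fixed $\xi$, the large deviations of the lowest eigenvalue of $\cH$ were
obtained by Guionnet, Husson and Reker \cite{GHR}. In Sections \ref{sec:unstable} and \ref{sec:excess} we
rederive what we need of them in a form suited to our problem. We follow the tilting method of
\cite{GH,GHR}, with Gaussian integrals in place of spherical ones.

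The main idea is as follows. Without the modulus the first ratio in \eqref{KR} equals one exactly, so the
excess comes from unstable Hessians. The cheapest instability combines a local change of $\xi$ with the
departure of an eigenvalue from the band, and the two costs add up to \eqref{action}. The difficulty is that
the Laplace method makes an error $e^{o(N)}$ per site, far larger than the effect we seek. We therefore
integrate out the disorder exactly everywhere except near the rare unstable regions.

Section \ref{sec:finite} treats a finite number of sites. Theorem 1 is proved in Section \ref{sec:extended},
except for the positivity of $\cU$, which is proved with Theorem 2 in Section \ref{sec:critical}. Two random
matrix estimates are derived in the Appendices.

\section{Finite number of sites: instanton method}\label{sec:finite}

From now on $J=1$, which amounts to dividing $A$, $W$ and $w$ by $J$. Functions of the site are identified
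with diagonal matrices, and $|w|$ is the Euclidean norm. A matrix indexed by sites is tensored with $I_N$
when it is added to $H$ or $W$. We write $\E$ for the full disorder average, $\langle\dots\rangle$ for the
GOE average at fixed $\xi$, and $\tr$ for the trace within a block. Constants $C,c>0$ do not depend on $N$ or $L$.

\subsection{General formalism}

Let $M$ be a deterministic symmetric block matrix, and let $W$ act on any subset of its sites. Write $W=W_1$,
where $W_s$ is a matrix Brownian motion. The covariance in \eqref{model} is symmetric under $j\leftrightarrow l$,
whereas $\partial^2\det M/\partial M_{ix,jx}\partial M_{kx,lx}$ is antisymmetric. Hence $\det(M+W_s)$ is a
martingale and
\be\label{mart}
\E\det(M+W)=\det M .
\ee
This is the cancellation familiar from the supersymmetric approach \cite{PS}. If $M>0$, we stop the
martingale when $M+W_s$ ceases to be positive, at which time the determinant vanishes. This gives
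\be\label{sub}
\E\detp(M+W)-\det M=\E\big[\detp(M+W)\,;\ M+W_s\not>0\text{ for some }s\le1\big].
\ee
In particular $\E\detp(M+W)\ge\detp M$ for every $M$.

Suppose now that $M>0$ has $n$ sites and that $W$ acts on all of them. Condition on $W$, and let $\phi$ be a
unit eigenvector of $M+W$ for its lowest eigenvalue $\lambda_{\min}>0$. Then $\phi\cdot(M+W_s)\phi$ is a
Brownian bridge from $\phi\cdot M\phi$ to $\lambda_{\min}$, with variance rate
$\sigma^2=\frac3N\sum_x|\phi_x|^4\ge\frac3{nN}$. It hits zero with probability
$\exp(-2\lambda_{\min}\,\phi\cdot M\phi/\sigma^2)$. Therefore
\be\label{bridge}
\E\detp(M+W)-\det M\ \ge\ \E\big[\detp(M+W)\,e^{-nN\|M\|\lambda_{\min}}\big].
\ee

For a symmetric matrix $M$ indexed by sites put $\theta(M)=\|M\circ M\|$, where $\circ$ is the entrywise
product. In the rest of this Section $\Gamma=K^{-1}$ is a fixed positive definite $n\times n$ matrix with
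positive entries, and $\theta_0:=\theta(\Gamma)<1$. The example we need is the restriction $G|_Q$ to a cube $Q$,
for which $\theta_0\le I_2(\mu)$. For $w\ge0$ with $K-w>0$ define
\be
\Gamma_w=(K-w)^{-1}\quad,\quad g_w=\diag\Gamma_w\quad,\quad
\ell(w)=\log\det(1-\Gamma w)=-\sum_{k\ge1}\frac{T_k(w)}k ,
\ee
where $T_k(w)=\Tr(\Gamma w)^k$. Then $\nabla\ell=-g_w$ and $\nabla g_w=\Gamma_w\circ\Gamma_w$. The entries of
$\Gamma_w$ are power series in $w$ with positive coefficients.

We call such a $w$ {\it stable} if $\theta(\Gamma_w)\le1$, {\it strictly stable} if $\theta(\Gamma_w)<1$,
and {\it marginal} if $\theta(\Gamma_w)=1$. The set $\cS$ of stable $w$ is compact, since on it $w_x\le K_{xx}$
and $g_w\le1$. The function $s\mapsto\theta(\Gamma_{sw})$ is convex, so
\be\label{ray}
1-\theta(\Gamma_{sw})\ge(1-s)(1-\theta_0)\qquad\text{for } w\in\cS,\ 0\le s\le1 .
\ee

We use $w$ to parametrize the scalar field, through $\xi_w=g_w-w$, and put $\cH_w=K+\xi_w+H$. As recalled in
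Appendix A, for strictly stable $w$ there is $\gamma>0$ such that $2\gamma\le\cH_w\le1/\gamma$ with probability
tending to one. Moreover, in probability,
\be\label{typical}
\frac1N\tr(\cH_w^{-1})_{xy}\to(\Gamma_w)_{xy}\quad,\quad
\frac1N\log\det\cH_w\to F(w):=\log\det(K-w)+\frac12|g_w|^2 .
\ee

\subsection{Saddle point equations and determination of the barrier}\label{sec:saddle}

The cost of the field $\xi_w$, including the weight of the determinant, is
\be\label{S}
S(w)=\frac12|\xi_w|^2-F(w)+\log\det K=\frac12|w|^2-w\cdot g_w-\ell(w).
\ee
Its gradient is $(1-\Gamma_w\circ\Gamma_w)w$. Integrating along a ray and using \eqref{ray} we find, for
$w\in\cS$ and $0\le s_0\le1$,
\be\label{Slower}
S(w)-S(s_0w)\ge(1-\theta_0)|w|^2\int_{s_0}^1s(1-s)\,ds\quad,\quad S(w)\ge\frac{1-\theta_0}6|w|^2 .
\ee
The cost of then bringing an eigenvalue to zero will be expressed through
\be\label{Phi}
\Phi_w(p)=\frac14|p|^2+\frac12\big[p\cdot g_w+\ell(w+p)-\ell(w)\big]
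=\frac14|p|^2-\sum_{k\ge2}\frac{\Tr(\Gamma_wp)^k}{2k}\quad,\quad p\ge0,
\ee
which is $-\infty$ when the series diverges. We put $\Phi(w)=\inf_{p\ne0}\sup_{s>0}\Phi_w(sp)$. The action
\eqref{action}, with $\Gamma$ in place of $G$, is
\be\label{sum}
\cA(w)=S(w)+\Phi_w(2w)=\frac32\big(|w|^2-T_2(w)\big)-\sum_{k\ge3}\frac{3^k-3}{2k}T_k(w).
\ee
We denote the corresponding barrier \eqref{barrier} by $\cU_\Gamma$. For $\Gamma=G|_Q$ it decreases to
$\cU(\mu)$ as $Q\uparrow\mathbb Z^d$.

Both $\cA$ and $\Phi_w$, for strictly stable $w$, are a positive definite quadratic form minus a series of
positive terms of degree at least three. We can therefore argue as in \cite{Nehari}. Along a ray,
$s^{-1}\frac d{ds}$ of either function decreases strictly from a positive value to $-\infty$. Each ray thus has
exactly one critical point. It is a nondegenerate maximum, and it depends smoothly on the ray and on the
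parameters. The infimum over rays is attained. At an optimal point all partial derivatives are nonnegative, and
they vanish in the nonzero coordinates. Now
\[
\nabla\cA=3w-\tfrac32(g_{3w}-g_w)\quad,\quad \nabla_p\Phi_w=\tfrac12(p-g_{w+p}+g_w),
\]
and these derivatives would be negative in a vanishing coordinate. Hence the optimal points have positive
entries and solve, respectively,
\be\label{sp}
g_{3w}-g_w=2w\qquad\text{and}\qquad g_{w+p}-g_w=p .
\ee

\medskip\noindent{\bf Lemma 1.} {\it For $w\in\cS$ one has $S(w)+\Phi(w)\ge\cU_\Gamma$. If $w$ is marginal,
then $\Phi(w)=0$.}

\smallskip\noindent{\it Proof.} Let $v$ be the unit Perron vector of $\Gamma_w\circ\Gamma_w$. Then
$\Phi_w(sv)\le\frac14(1-\theta(\Gamma_w))s^2-cs^3$, so that
\be\label{cubic}
0\le\Phi(w)\le C\,(1-\theta(\Gamma_w))^3 .
\ee
Thus $\Phi$ vanishes at marginal points and is continuous on $\cS$. Let $w$ minimize $S+\Phi$ on $\cS$. If $w$
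were marginal, replacing it by $(1-\epsilon)w$ would lower $S$ by at least $c\epsilon^2$ according to
\eqref{Slower}, and raise $\Phi$ by $O(\epsilon^3)$ according to \eqref{cubic}. So $w$ is strictly stable.

Let $p$ be optimal for $\Phi(w)$. The smooth function $w'\mapsto S(w')+\sup_s\Phi_{w'}(sp)$ is minimal at $w$
among nearby $w'\ge0$. By \eqref{sp} its gradient at $w$ is
\[
(1-\Gamma_w\circ\Gamma_w)(w-p/2),
\]
and this vector must be nonnegative. The inverse of $1-\Gamma_w\circ\Gamma_w$ has nonnegative entries, so
$w\ge p/2>0$. The gradient therefore vanishes, which gives $p=2w$. By \eqref{sp}, $w$ is a critical point of
$\cA$, hence the maximum of $\cA$ on its ray. Finally $S(w)+\Phi(w)=\cA(w)\ge\cU_\Gamma$ by \eqref{sum}.
\hfill$\square$

\subsection{Probability of an unstable mode}\label{sec:unstable}

Let $\pi_N(\xi)$ be the probability, at fixed $\xi$, that $K+\xi+H$ is not positive definite. It is
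nonincreasing in each component of $\xi$. For $\psi\in\mathbb R^{nN}$ we write $q=q(\psi)=(|\psi_x|^2)_x$ and
$D\psi=(N/2\pi)^{nN/2}d\psi$.

\medskip\noindent{\bf Lemma 2.} {\it Uniformly in $w\in\cS$, one has
$e^{-NS(w)}\pi_N(\xi_w)\le e^{-N\cU_\Gamma+o(N)}$.}

\smallskip\noindent{\it Proof.} By compactness and Lemma 1, it is enough to show that
$\pi_N(\xi_N)\le e^{-N\Phi(w)+o(N)}$ when $\xi_N\to\xi_w$ and $w$ is strictly stable. Put $\cH=K+\xi_N+H$, and
let $\tilde\cH$ be obtained from $\cH$ by raising to $\gamma$ all eigenvalues below $\gamma$. This operation is
a contraction in the Hilbert--Schmidt norm. Hence $\frac1N\log\det\tilde\cH$ and
$\frac1N\tr(\tilde\cH^{-1})_{xx}$ are $O(1/N)$-Lipschitz functions of the underlying standard Gaussian
variables. Fix $\epsilon>0$. By \eqref{typical} and Gaussian concentration, they are within $\epsilon$ of $F(w)$
and $g_w(x)$ outside an event of probability $e^{-c_\epsilon N^2}$, which we discard.

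The set ${\cal R}=\{p\ge0:\Phi_w(p)\ge\Phi(w)\}$ is compact and meets every ray. Consider
\[
Z=\int D\psi\ e^{-\frac N2\psi\cdot\cH\psi}\ {\bf 1}\big[\dist_\infty(q-g_w,{\cal R})\le2\epsilon\big].
\]
Suppose that $\cH$ has a unit eigenvector $\phi$ with eigenvalue $\le0$. For $\psi=\chi+s\phi$ with
$\chi\perp\phi$ we have $\psi\cdot\cH\psi\le\chi\cdot\tilde\cH\chi$. Choose $s_0$, necessarily bounded, with
$s_0^2q(\phi)\in{\cal R}$, and let $|s-s_0|\le N^{-1/2}$. Under the Gaussian law on $\phi^\perp$ with covariance
$\tilde\cH^{-1}/N$, Chebyshev's inequality shows that $q(\psi)$ is within $2\epsilon$ of $g_w+s_0^2q(\phi)$ with
probability at least $1/2$. Consequently
\be\label{Zlower}
Z\ge c\,(\det\tilde\cH)^{-1/2}\ge c\,e^{-\frac N2(F(w)+\epsilon)} .
\ee

On the other hand $\langle e^{-\frac N2\psi\cdot H\psi}\rangle=e^{\frac N4|q|^2}$. Cover ${\cal R}$ by finitely
many cubes of radius $\epsilon$ centered at points $p\in{\cal R}$. On the corresponding part of the integral,
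$|q|^2\le2q\cdot q_0-|q_0|^2+9n\epsilon^2$ with $q_0=g_w+p$. Since $K+\xi_N-q_0\to K-w-p>0$, this part
contributes to $\langle Z\rangle$ at most
\[
\exp\Big(-\frac N2\Big[\log\det(K-w-p)+\frac12|g_w+p|^2\Big]+CN\epsilon\Big)
=e^{-\frac N2F(w)-N\Phi_w(p)+CN\epsilon}.
\]
As $\Phi_w(p)\ge\Phi(w)$, Markov's inequality and \eqref{Zlower} give the claim when $\epsilon\to0$.
\hfill$\square$

\subsection{Excess of minima}\label{sec:excess}

We now show that the cost $\cU_\Gamma$ is achieved.

\medskip\noindent{\bf Lemma 3.} {\it If $K_N\to K$, then
$\E\detp(K_N+W)/(\det K_N)^N\ge1+e^{-N\cU_\Gamma+o(N)}$.}

\smallskip\noindent{\it Proof.} Let $w$ be optimal for $\cU_\Gamma$. The resolvent identity turns \eqref{sp} into
$(\Gamma_w\circ\Gamma_{3w})w=w$. Since $w>0$, the Perron--Frobenius theorem gives
$\|\Gamma_w\circ\Gamma_{3w}\|=1$. The entries of $\Gamma_w$ are strictly smaller than those of $\Gamma_{3w}$, so
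$w$ is strictly stable.

Let $\psi$ be centered Gaussian with covariance $\Gamma_{3w}\otimes I_N/N$, conditioned on $|q-g_{3w}|\le1$, an
event whose probability tends to one. Define a tilted law $\tilde P$ by $H(x)=H^0(x)-\psi_x\psi_x^T$, where the
$H^0(x)$ are GOE matrices independent of $\psi$. Then $\cH_w=\cH^0_w-\Psi\Psi^T$, where $\Psi$ has one column
for each site $x$, equal to $\psi_x$ on that site and zero elsewhere. By \eqref{typical},
\[
\Psi^T(\cH_w^0)^{-1}\Psi\to\Gamma_w\circ\Gamma_{3w}
\]
in probability. The limit has norm one, so $\lambda_{\min}(\cH_w)\to0$. The perturbation has rank $n$, and by
interlacing the event
\[
{\cal E}=\Big\{|\lambda_{\min}(\cH_w)|\le\frac\epsilon2\ ,\
\Big|\frac1N\log\det(\cH_w+\epsilon)-F(w)\Big|\le C\epsilon\Big\}
\]
satisfies $\tilde P({\cal E})\to1$. The density of $\tilde P$ with respect to the GOE law $P$ is at most
\[
2\det(K-3w)^{N/2}\int_{|q-g_{3w}|\le1}D\psi\ e^{-\frac N2\psi\cdot(K-3w+H)\psi-\frac N4|q|^2}.
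\]
By \eqref{sp}, $K-3w+H=\cH_w-g_{3w}$. We use $2g_{3w}\cdot q-|q|^2\le|g_{3w}|^2$, replace $\cH_w$ by
$\cH_w+\epsilon$ at a cost $e^{CN\epsilon}$, and integrate over all $\psi$. On ${\cal E}$ the density is then at
most $e^{\frac N2[F(3w)-F(w)]+CN\epsilon}$. Since $F(3w)-F(w)=2\Phi_w(2w)$ by \eqref{sp}, we obtain
$P({\cal E})\ge e^{-N\Phi_w(2w)-CN\epsilon}$.

Require in addition that $\xi-\xi_w\in[2\epsilon,3\epsilon]^n$, which has probability at least
$e^{-\frac N2|\xi_w|^2-CN\epsilon}$. For large $N$ we then have $\cH_w+\epsilon\le K_N+W\le\cH_w+4\epsilon$.
Thus $0<\lambda_{\min}(K_N+W)\le5\epsilon$ and $\detp(K_N+W)\ge e^{NF(w)-CN\epsilon}$. We insert this in
\eqref{bridge}. By \eqref{S} and \eqref{sum} the total cost is $\cA(w)+O(\epsilon)$, and $\cA(w)=\cU_\Gamma$.
\hfill$\square$

\section{Extended manifold, any $d$: from one instanton to the complexity}\label{sec:extended}

We use the sup distance on the torus. Its Green function $G_L=A^{-1}$ is the periodization of $G$, and decays
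exponentially, uniformly in $L$. For a set of sites $\Lambda$ put $K_\Lambda=(G_L|_\Lambda)^{-1}$, a matrix with
spectrum in $[\mu,\mu+4dt]$. If the block matrix $M$ is supported on $\Lambda$, a Schur complement gives
\be\label{schur}
\frac{\det(A+M)}{(\det A)^N}=\frac{\det(K_\Lambda+M)}{(\det K_\Lambda)^N}.
\ee
For symmetric $M$ the same identity holds with $\detp$.

\subsection{Lower bound}

Fix a cube $Q$ with $n$ sites, and let $\rho$ be larger than its side. Let $\Lambda$ be a union of
$m\ge(L/4\rho)^d$ translates of $Q$ at mutual distances at least $\rho$. By \eqref{sub}, switching off the
disorder outside $\Lambda$ can only decrease $\Ns$. By the decay of $G_L$, the matrix $K_\Lambda$ differs from a
direct sum of $m$ copies of $K_Q$ by at most $\zeta^2$ in norm, where $\zeta=Ce^{-c\rho}$.

Let $W^{(j)}$ be the disorder in the $j$-th translate. If $K_Q+W^{(j)}\ge\zeta$ for all $j$, then
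\[
K_\Lambda+W\ge(1-\zeta)\bigoplus_j(K_Q+W^{(j)}).
\]
Imposing this condition lowers each $\E\detp(K_Q+W^{(j)})$ by at most
$\zeta\,\E\|K_Q+W^{(j)}\|^{nN-1}\le\zeta C^N$. Also $\det K_\Lambda\le(1+\zeta^2/\mu)^{nm}(\det K_Q)^m$. By
\eqref{schur} and independence we obtain, as soon as the bracket is positive,
\be\label{lower}
\Ns\ge\Big[\frac{\E\detp(K_Q+W)}{(\det K_Q)^N}-C^Ne^{-c\rho}\Big]^m .
\ee

At fixed $N$ and any $\mu>0$, \eqref{bridge} shows that the ratio in \eqref{lower} exceeds one by an amount
bounded below uniformly in $L$. Taking for $\rho$ a large constant proves Theorem 1(a).

For $\mu>\mu_c$ and $N,L\to\infty$ we take $\rho=N^2$. Since $K_Q\to(G|_Q)^{-1}$, Lemma 3 gives
$\log\Ns\ge L^de^{-N\cU_\Gamma+o(N)}$ with $\Gamma=G|_Q$. Letting $Q$ grow proves the lower bound in \eqref{main}.
As $\Ns\le\Nt$, it remains to bound $\Nt$ from above.

\subsection{Upper bound: bad sites}

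We need two standard facts about a symmetric block matrix $M$.

(i) {\it Localization.} Suppose that $\sum_y\|M_{xy}\|\dist(x,y)\le C$ for all $x$, and let $Q_y$ be the cube of
radius $R$ centered at $y$. By the Schur test,
$(2R+1)^{-d}\sum_y{\bf 1}_{Q_y}M{\bf 1}_{Q_y}=M+O(1/R)$ in norm. An upper or lower bound on all restrictions
$M|_{Q_y}$ therefore holds for $M$, up to $O(1/R)$.

(ii) {\it Combes--Thomas estimate} \cite{CT}. Suppose that $M\ge\gamma>0$, and that its off-diagonal blocks
connect nearest neighbours only and have norm at most $t$. Then
$\|{\bf 1}_XM^{-1}{\bf 1}_Y\|\le Ce^{-c\dist(X,Y)}$ for all sets of sites $X,Y$. The constants depend only on
$\gamma,t,d$.

The parameters will be chosen in the order $\eta,R,\rho$, and kept fixed as $N,L\to\infty$. Let
$\mu'=\mu-\eta>\mu_c$, and let $A'$ and $G'$ correspond to the mass $\mu'$. Put
\[
a=I_1(\mu')-I_1(\mu)\quad,\quad 2\gamma=\eta-a\quad,\quad \beta=\frac{6\eta}{\mu\,(1-I_2(\mu'))}.
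\]
We have $\gamma>0$ because $a\le\eta I_2(\mu')$, and we take $\eta$ so small that $\beta<1$. From now on the
notation of Section \ref{sec:finite} refers to $\Gamma=K^{-1}=G'|_Q$, where $Q$ is a cube of radius $R$.

We call a site $y$ {\it good} if $K+a+W|_{Q_y}>0$, and {\it bad} otherwise. Since $K\le A'|_Q$, a good site has
$\cH|_{Q_y}\ge2\gamma$. By (i) we can fix $R$ so that
\be\label{good}
\cH|_\Omega\ge\gamma\quad\text{whenever all sites within distance $R$ of $\Omega$ are good.}
\ee
Finally, $\rho>4R$ is a large multiple of $8$, and $L\ge4\rho$. Constants below may depend on $\eta$ and $R$,
but not on $\rho$.

\subsection{Removing the modulus}

Let $X$ be a nonempty set of sites and $d_X$ the distance to it. Divide the torus into an inner region, a buffer
and an outer region,
\[
\Omega_1=\{d_X\le R\}\quad,\quad\Omega_0=\{R<d_X\le R+\rho\}\quad,\quad\Omega_2=\{d_X>R+\rho\}.
\]
Let ${\cal E}_X$ be the event that the bad sites with $d_X\le2R+\rho$ are exactly those of $X$. On this event
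$\cH|_{\Omega_0}\ge\gamma$. Eliminating the buffer leaves a Schur complement with blocks $M_{11},M_{12},M_{22}$,
and (ii) gives
\be\label{delta}
\|M_{12}\|\le Ce^{-c\rho}=:\delta^2 .
\ee
We take $\rho$ so large that $\delta^2\le\min(\gamma,1)$. Define the positive matrix
$P_X=|M_{11}|-M_{11}+2\delta^2$, supported on $\Omega_1$. It depends only on the disorder in
$\Omega_1\cup\Omega_0$.

If $X$ is the entire set of bad sites, \eqref{good} applies to $\Omega_0\cup\Omega_2$, so $M_{22}\ge\gamma$. The
Schur complement of $\cH+P_X/2$ then has both diagonal blocks $\ge\delta^2$, and is nonnegative by \eqref{delta}.
Hence $\pm\cH\le\cH+P_X$, which implies
\be\label{major}
|\det\cH|\le\det(\cH+P_X).
\ee
If there are no bad sites, then $\cH>0$ and \eqref{major} holds with $P_\emptyset=0$. We let ${\cal E}_\emptyset$
be the sure event.

Let $\chi_Y$ be the indicator that all sites of $Y$ are bad. The indicator that the bad set equals $X$ is
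${\bf 1}_{{\cal E}_X}\prod(1-\chi_{\{y\}})$, with the product over $d_X(y)>2R+\rho$. Expanding it, we find
\be\label{IE}
\E|\det\cH|\le\sum_{X\subset Y}\Big|\E\big[{\bf 1}_{{\cal E}_X}\chi_Y\det(\cH+P_X)\big]\Big| .
\ee
In each term ${\cal E}_X$, $\chi_Y$ and $P_X$ depend only on the disorder $W_\Lambda$ in
$\Lambda=\{d_Y\le2\rho\}$. By \eqref{mart} we may set the remaining disorder to zero without changing the term.
In particular $Y=\emptyset$ contributes exactly $(\det A)^N$.

We next remove $P_X$. The Schur complement of $A+W_\Lambda+P_X$ has first block row
$(|M_{11}|+2\delta^2,\ M_{12})$. Multiplying this row by the orthogonal matrix ${\rm sgn}\,M_{11}$, with
${\rm sgn}\,0=1$, preserves the modulus of the determinant. The new row differs from $(M_{11},M_{12})$ by at most
$4\delta^2$ in norm, and only in columns belonging to $\Lambda$. Thus
$|\det(A+W_\Lambda+P_X)|=|\det(A+W_\Lambda+\Xi)|$, where $\Xi$ is supported on $\Lambda$ and
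$\|\Xi\|\le4\delta^2$.

We now apply \eqref{schur}. The perturbation $\Xi$ moves each singular value of $K_\Lambda+W$ by at most
$4\delta^2$, and $|\lambda|+4\delta^2\le e^{8\delta^2}|\lambda+i\delta|$ for real $\lambda$. We arrive at
\be\label{polymer}
\Nt\le1+\sum_{Y\ne\emptyset}2^{|Y|}e^{8N\delta^2|\Lambda|}\,z(Y)\quad,\quad
z(Y)=\frac{\E\big[\chi_Y\,|\det(K_\Lambda+W+i\delta)|\big]}{(\det K_\Lambda)^N}.
\ee
Each weight $z(Y)$ involves only a neighbourhood of $Y$, so an error $e^{o(N)}$ per site is now acceptable.

\subsection{Cost of the bad sites}

Let $\cS^*$ be the set of $w\ge0$, supported in $Q$, such that $A'-w>0$ and $\theta((A'-w)^{-1})\le1$ on the
whole of $\mathbb Z^d$. It is a compact subset of $\cS$, and it is preserved by multiplication by $s\in[0,1]$.

\medskip\noindent{\bf Lemma 4.} {\it For every $\xi\in\mathbb R^Q$ there is $w\in\cS^*$ such that, uniformly in
$\xi$,}
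\be\label{onebad}
\exp\Big(N\Big[\xi\cdot w+\frac12|w|^2+\log\det(1-Gw)\Big]\Big)\ \pi_N(\xi+a)^{1-\beta}
\le e^{-N(1-\beta)\,\cU(\mu')+o(N)} .
\ee

\noindent{\it Proof.} Let $w$ minimize $(\xi+a)\cdot w+\frac12|w|^2+\ell(w)$ on $\cS^*$. The gradient of this
function is $\xi+a-\xi_w$. Since $w$ may be shrunk, $w\cdot(\xi+a-\xi_w)\le0$, so the minimum is at most $-S(w)$.

As quadratic forms $G\ge(1-\eta/\mu)G'$, so $\Tr(Gw)^k\ge(1-k\eta/\mu)T_k(w)$. Using this for $k\ge2$ gives
\[
\log\det(1-Gw)\le\ell(w)+a\sum_xw_x+\frac\eta\mu\sum_{k\ge2}T_k(w).
\]
The last sum equals $w\cdot(\Gamma\circ\Gamma_w)w\le|w|^2$. By \eqref{Slower}, the square bracket in
\eqref{onebad} is therefore at most $-(1-\beta)S(w)$. It remains to prove that
$e^{-NS(w)}\pi_N(\xi+a)\le e^{-N\cU(\mu')+o(N)}$.

If $\theta((A'-w)^{-1})<1$, every coordinate of $w$ may be increased. Hence $\xi+a\ge\xi_w$, and the claim
follows from Lemma 2.

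If $\theta((A'-w)^{-1})=1$, convexity gives $\theta((A'-sw)^{-1})>1$ for $s$ slightly above one. For a large
enough cube $Q'$, some $s'w$ with $1\le s'\le s$ is then marginal for $G'|_{Q'}$. The value of $S$ does not
depend on the cube, so Lemma 1 gives $S(s'w)\ge\cU(\mu')$. Letting $s\downarrow1$ yields $S(w)\ge\cU(\mu')$.
\hfill$\square$

\medskip\noindent{\bf Lemma 5.} {\it There is $\theta_1<1$ with the following property for all large $\rho$.
Let $w$ be a sum of elements of $\cS^*$, translated to points of the torus at mutual distances greater than
$\rho$. Then $A-w\ge\eta/2$ and $\theta((A-w)^{-1})\le\theta_1$.}

\smallskip\noindent{\it Proof.} Put $\nu=1+\eta/(\mu+4dt)$. For a single $w\in\cS^*$ on $\mathbb Z^d$ we have
$A-w\ge\eta$ and $A-w\ge\nu(A'-w)$. The Schur product theorem then gives $\theta((A-w)^{-1})\le\nu^{-2}$.

For a sum, any cube of radius $\rho/4$ meets at most one of the supports. On this cube $A-w$ coincides with an
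operator of the kind just considered, and (i) gives $A-w\ge\eta-O(1/\rho)$. By (ii) and the resolvent identity,
the inverses of the two operators agree up to $Ce^{-c\rho}$ on the concentric cube of radius $\rho/8$. Applying
(i) to the entrywise square of $(A-w)^{-1}$ gives $\theta((A-w)^{-1})\le\nu^{-2}+O(1/\rho)$. \hfill$\square$

\subsection{Summation}

The last ingredient is proved in Appendix B. Let $M$ be a positive definite $n\times n$ matrix with
$\theta(M^{-1})\le\theta_1<1$. For all $b,h\in\mathbb R^n$, $r\ge1$ and $0<\delta\le1$,
\be\label{detbound}
\big\langle|\det(M+b+H+i\delta)|^r\big\rangle^{1/r}\le(\det M)^N
\exp\Big[\frac N2|b-h|^2+\frac N\delta\|h\|_1+Cn\Big(N\delta^2+\frac r{\delta^2}\Big)\Big],
\ee
where $C$ depends only on $\theta_1$.

Given $Y\neq\emptyset$, choose a maximal subset $Y_0$ whose points are at mutual distances greater than $\rho$,
and let $m=|Y_0|$. Then $|\Lambda|\le(6\rho+1)^dm$. Fix $\xi$. For each $y\in Y_0$ let $w^y$ be given by Lemma 4
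applied to $\xi|_{Q_y}$, and put $w=\sum_yw^y$. The cubes $Q_y$ are disjoint, so H\"older's inequality with
$r=1/\beta$ gives
\[
\big\langle\chi_Y|\det(K_\Lambda+W+i\delta)|\big\rangle\le
\big\langle|\det(K_\Lambda+W+i\delta)|^r\big\rangle^{1/r}\prod_{y\in Y_0}\pi_N(\xi|_{Q_y}+a)^{1-\beta}.
\]
We use \eqref{detbound} with $M=K_\Lambda-w$, $b=\xi+w$ and $h=N^{-1/2}{\rm sgn}\,\xi$. Lemma 5 allows this,
since $M^{-1}=(A-w)^{-1}|_\Lambda$. Expanding the logarithm in traces, and using that $G_L\ge G>0$ entrywise,
\[
\frac{\det M}{\det K_\Lambda}=\det(1-G_Lw)\le\prod_{y\in Y_0}\det(1-Gw^y).
\]
The Gaussian weight of $\xi$ combines with \eqref{detbound} through
\[
\frac N2|b-h|^2-\frac N2|\xi|^2=N\Big[\xi\cdot w+\frac12|w|^2\Big]-\sqrt N\,\|\xi\|_1+m\,o(N).
\]
We have obtained one factor \eqref{onebad} for each $y\in Y_0$. The remaining integral over $\xi$ is less than
one, because $\sqrt{N/2\pi}\int e^{-\sqrt N|\xi|}d\xi<1$. Therefore
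\[
z(Y)\le\exp\Big(-Nm\big[(1-\beta)\,\cU(\mu')-C\delta^2\rho^d-o(1)\big]\Big),
\]
uniformly in $Y$ and $L$. A given $Y_0$ arises from at most $2^{(2\rho+1)^dm}$ sets $Y$, and $2^{|Y|}$ obeys the
same bound. Summing \eqref{polymer} over all subsets $Y_0$ of the torus gives
\be\label{upper}
\Nt\le\Big(1+e^{-N[(1-\beta)\,\cU(\mu')-C\delta^2\rho^d-o(1)]}\Big)^{L^d}.
\ee

By \eqref{delta}, $\delta^2\rho^d\to0$ as $\rho\to\infty$. It remains to let $\eta\to0$. Put $\alpha=\mu'/\mu$,
so that $\alpha G'\le G$. By \eqref{sum} the actions at the two masses satisfy
$\cA_{\mu'}(\alpha w)\ge\cA_\mu(w)-\frac32(1-\alpha^2)|w|^2$. If $w$ is the maximum of $\cA_\mu$ on its ray, then
\eqref{sum} also gives
\[
\cA_\mu(w)=\cA_\mu(w)-\tfrac13\,w\cdot\nabla\cA_\mu(w)\ge\tfrac12(1-I_2(\mu))|w|^2 .
\]
Hence $\cU(\mu')\ge(1-O(\eta))\,\cU(\mu)$. Since $\beta=O(\eta)$, this proves the upper bound in \eqref{main}.

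\section{The barrier near the Larkin mass}\label{sec:critical}

\subsection{General $d$}

Here $T_k(w)=\Tr(Gw)^k$. The quadratic part of the action \eqref{sum} is $\frac32{\cal D}(w)$, where
\[
{\cal D}(w)=|w|^2-T_2(w)=\int_k\big(\tau+\omega(k)\big)|\hat w(k)|^2\quad,\quad\tau=1-I_2(\mu)\quad,\quad
\omega(k)=\sum_xG_{0x}^2(1-\cos k\cdot x).
\]
Put $\sigma=\inf{\cal D}(w)^3/\|w\|_3^6$, over finitely supported nonzero $w\ge0$. The inequality
$w_{x_1}\cdots w_{x_k}\le\frac1k\sum_iw_{x_i}^k$ gives $T_k(w)\le I_k\|w\|_k^k\le I_k\|w\|_3^k$ for $k\ge3$, and
$I_k\le\mu^{-k}$. Evaluating $\cA$ at the point of each ray where $\|w\|_3=y$, we obtain
\be\label{Ulower}
\cU\ge\sup_{0<y\le\mu/6}\Big[\frac32\sigma^{1/3}y^2-4I_3y^3-C(y/\mu)^4\Big].
\ee
Since $\sigma\ge\tau^3$, the barrier is positive for every $\mu>\mu_c$. It is finite because $\cA$ is bounded
above on each ray. This completes the proof of Theorem 1.

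Now let $\mu\downarrow\mu_c>0$. Then $\tau=(2I_3+o(1))(\mu-\mu_c)$. Uniformly in $\mu$ near $\mu_c$, we have
$\omega(k)\ge c|k|^2$ on the Brillouin zone and $\omega(k)=\kappa|k|^2+O(|k|^4)$, where for the moment $\kappa$
is taken at $\mu$.

\medskip\noindent{\bf Dimensions $d\ge6$}. The Sobolev inequality on $\mathbb Z^d$ gives
${\cal D}(w)\ge c\|w\|^2_{2d/(d-2)}\ge c\|w\|_3^2$, because $2d/(d-2)\le3$. So $\sigma$ stays bounded away from
zero, and by \eqref{Ulower} so does $\cU$.

\medskip\noindent{\bf Dimensions $d\le5$}. Introduce the length $L_\mu=\sqrt{\kappa/\tau}$, and take
$w(x)=f(x/L_\mu)$ with $f\ge0$ smooth and compactly supported. To leading order
\[
{\cal D}(w)\simeq\tau L_\mu^d\int(f^2+|\nabla f|^2)\quad,\quad T_3(w)\simeq I_3\|w\|_3^3\simeq I_3L_\mu^d\int f^3 .
\]
By \eqref{sum}, $\cA(sw)\le\frac32{\cal D}s^2-4T_3s^3\le{\cal D}^3/(32T_3^2)$. Optimizing over $f$ gives
\be\label{Uupper}
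\cU\le(1+o(1))\frac{s_d\,\tau^3L_\mu^d}{32I_3^2}\quad,\quad \sigma\le(1+o(1))\,s_d\,\tau^3L_\mu^d\to0 .
\ee
As $\sigma\to0$, \eqref{Ulower} gives $\cU\ge(1-o(1))\sigma/(32I_3^2)$, and we need a lower bound on $\sigma$.

Let $\|w\|_3=1$ and ${\cal D}(w)\le2\sigma^{1/3}$. Let $f$ be the function on $\mathbb R^d$ whose Fourier
transform is $\hat w(k){\bf 1}_{|k|\le\epsilon}$, with $\epsilon$ small and fixed. For $y\in[0,1]^d$, Parseval's
identity gives
\[
\sum_x|f(x+y)-w(x)|^2\le C_\epsilon\int_k|k|^2|\hat w(k)|^2\le C_\epsilon'\,{\cal D}(w)\to0 .
\]
The $\ell^3$ norm is smaller than the $\ell^2$ norm, so integration over $y$ shows that $\int|f|^3\to1$. By
rescaling,
\[
{\cal D}(w)\ge(1-C\epsilon^2)\int(\tau f^2+\kappa|\nabla f|^2)
\ge(1-C\epsilon^2)\,(s_d\tau^3L_\mu^d)^{1/3}\Big(\int|f|^3\Big)^{2/3}.
\]
Hence $\sigma\ge(1-o(1))s_d\tau^3L_\mu^d$. Together with \eqref{Uupper} and
$\tau^3L_\mu^d=\kappa^{d/2}\tau^{(6-d)/2}$, this proves Theorem 2. Formula \eqref{critical} is invariant under
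rescaling of $A$, so it holds as written for any $J$.

\subsection{Explicit results for $d=1$}\label{sec:d1}

The optimal profile is $f(y)=\frac32\cosh^{-2}(y/2)$, which gives $s_1=36/5$. Thus
\be
\cU\simeq C_1\Big(\frac\mu{\mu_c}-1\Big)^{5/2}\quad,\quad
C_1=\frac9{40}\,\frac{\kappa^{1/2}(2I_3\mu_c)^{5/2}}{I_3^2}.
\ee
At weak disorder, $\mu_c/t\to0$, one has $I_3\simeq\frac3{16}t^{-1/2}\mu_c^{-5/2}$ and
$\kappa\simeq\frac1{16}t^{1/2}\mu_c^{-5/2}$. The amplitude $C_1$ then tends to $9\sqrt6/160$.

We can now compare with the barrier of \cite{FLO}. Freezing $\xi$ at its saddle point value corresponds to
$w=0$, and replaces $\cA$ by $\Phi_0=\frac14{\cal D}-\frac16T_3-\dots$ The argument above applies unchanged and
gives \eqref{critical} with $12$ in place of $32$. The frozen barrier is therefore larger than $\cU$ by the
asymptotic factor $8/3$, for every $d\le5$.

For the weakly disordered string the frozen barrier is $\frac{3\sqrt6}{20}(\mu/\mu_c-1)^{5/2}$. The barrier of
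\cite{FLO} for one particle of the Dyson gas, in the same normalization and with $t=1$, is
\[
\frac45\sqrt2\,3^{1/4}(2J^2)^{1/6}J^{-2}(E^*-E)^{5/4}.
\]
At the saddle point $-E=\mu+J^2I_1(\mu)$, so the distance to the spectral edge is
$E^*-E\simeq\frac34(\mu-\mu_c)^2/\mu_c$, with $\mu_c=(J/2)^{4/3}$. With this substitution the two expressions
coincide. Near the Larkin mass the single particle process of \cite{FLO} thus gives the correct power law for
the exponent of the complexity, while the collective shift of $\xi$ reduces the amplitude to $3/8$ of its value.

\appendix
\renewcommand\thesection{Appendix \Alph{section}.}

\section{Reminder on the large $N$ limit for a finite number of sites}

We derive \eqref{typical} from three known results. Let ${\sf s}=\diag({\sf s}_x)$, where the ${\sf s}_x$ are
free standard semicircular elements with trace $\varphi$, and let $M$ be a symmetric $n\times n$ matrix.

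\begin{itemize}
\item The extreme eigenvalues of $M+H$ converge to the spectral edges of $M+{\sf s}$. The normalized block
traces of polynomials in $M+H$ converge to those of $M+{\sf s}$ \cite{Schultz}.
\item For every $Y>0$ one has $M+\sqrt\tau\,{\sf s}\ge\lambda_{\min}(M-Y^{-1}-\tau\diag Y)$ \cite{Lehner}.
\item If $M+\sqrt\tau\,{\sf s}$ is positive and invertible, then
${\cal G}=({\rm id}\otimes\varphi)(M+\sqrt\tau\,{\sf s})^{-1}$ solves the Dyson equation
${\cal G}^{-1}=M-\tau\diag{\cal G}$ \cite{MS}.
\end{itemize}

Let $w$ be strictly stable, and put $X_\tau=K-w+\tau g_w+\sqrt\tau\,{\sf s}$ for $0\le\tau\le1$. Take
$Y=\Gamma_{w+\epsilon v}$, where $v>0$ is the Perron vector of $\Gamma_w\circ\Gamma_w$. The matrix in the second
item is then the diagonal matrix $\epsilon(1-\tau\theta(\Gamma_w))v+O(\epsilon^2)$. So $X_\tau$ is bounded below
by a positive constant, uniformly in $\tau$.

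For every $\tau$, $\Gamma_w$ solves the Dyson equation of $X_\tau$. This solution is isolated, uniformly in
$\tau$, because $1-\tau\,\Gamma_w\circ\Gamma_w$ is invertible. It equals ${\cal G}$ at $\tau=0$, hence for all
$\tau$ by continuity. Finally, writing $\sqrt\tau\,{\sf s}=X_\tau-(K-w+\tau g_w)$,
\[
\frac d{d\tau}(\Tr\otimes\varphi)\log X_\tau
=|g_w|^2+\frac1{2\tau}\big[n-\Tr\Gamma_w(K-w+\tau g_w)\big]=\frac12|g_w|^2 .
\]
Integrating from $0$ to $1$ gives $F(w)$. The first item, with polynomial approximation of $1/x$ and $\log x$,
transfers these statements from $X_1$ to $\cH_w$.

\section{Bound on the moments of the determinant}

We prove \eqref{detbound}. Put $f=\log|\det(M+b+H+i\delta)|$. Since $|\partial f/\partial b_x|\le N/\delta$, it
suffices to treat $h=0$. As a function of the standard Gaussian variables, $f$ has Lipschitz constant at most
$\sqrt{2n}/\delta$. Gaussian concentration and Jensen's inequality give
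\be\label{herbst}
\frac1r\log\langle e^{rf}\rangle\le\langle f\rangle+\frac{rn}{\delta^2}
\le\frac12\log\langle e^{2f}\rangle+\frac{rn}{\delta^2}.
\ee

For the second moment we use the fermionic duality for real symmetric matrices \cite{BH}. Represent the two
determinants $\det(M+b+H\pm i\delta)$ by Grassmann vectors $\bar\psi_\pm(x),\psi_\pm(x)$ with $N$ components.
The GOE average produces at each site the factor
\[
\exp\Big[-\frac1{2N}\sum_{\alpha,\alpha'=\pm}(\bar\psi_\alpha\cdot\psi_{\alpha'})(\bar\psi_{\alpha'}\cdot\psi_\alpha)
-\frac1N(\bar\psi_+\cdot\bar\psi_-)(\psi_+\cdot\psi_-)\Big].
\]
This is the average of
\[
\exp\Big[i\sum_{\alpha,\alpha'}\Theta_{\alpha\alpha'}\bar\psi_\alpha\cdot\psi_{\alpha'}
+i\zeta\,\bar\psi_+\cdot\bar\psi_-+i\bar\zeta\,\psi_+\cdot\psi_-\Big]
\]
over a $2\times2$ Hermitian matrix $\Theta$ and a complex number $\zeta$, with weight
$e^{-\frac N2\tr\Theta^2-N|\zeta|^2}=e^{-\frac N4\tr\sigma^2}$. Here $\sigma$ is the Hermitian $4\times4$ matrix
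\[
\sigma=\begin{pmatrix}\Theta&\zeta\varepsilon\\-\bar\zeta\varepsilon&\Theta^T\end{pmatrix}\quad,\quad
\varepsilon=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The Grassmann integral now gives the $N$-th power of a Pfaffian. It is a polynomial in which $b$ and $\delta$
appear only through $b_x\pm i\delta+i\Theta_{\pm\pm}(x)$.

We absorb $b$ and $\delta$ by shifting the contours of the $\Theta_{\pm\pm}(x)$. The modulus of the Gaussian
weight becomes $e^{N|b|^2}$ times a Gaussian law in which $\Theta_{\pm\pm}$ has mean $\pm\delta$. The square of
the Pfaffian becomes $\det(M\otimes I_4+i\sigma)$, with $\sigma=\bigoplus_x\sigma(x)$. The inequality
$|1+i\lambda|\le e^{\lambda^2/2}$, applied to the eigenvalues of $M^{-1/2}\sigma M^{-1/2}$, gives
\[
\frac{|\det(M\otimes I_4+i\sigma)|^{N/2}}{(\det M)^{2N}}
\le\exp\Big[\frac N4\sum_{x,y}(M^{-1})_{xy}^2\tr\sigma(x)\sigma(y)\Big]
\le\exp\Big[\frac{N\theta_1}4\sum_x\tr\sigma(x)^2\Big].
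\]
At each site $\frac N2\tr\sigma^2$ is a sum of squares of six independent Gaussian variables of unit variance.
Two of them have means $\pm\sqrt N\delta$ and the others are centered. Therefore
\[
\langle e^{2f}\rangle\le(\det M)^{2N}e^{N|b|^2}\Big[(1-\theta_1)^{-3}\,e^{N\delta^2\theta_1/(1-\theta_1)}\Big]^n .
\]
Together with \eqref{herbst} this proves \eqref{detbound}.

\end{document}
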